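\documentclass[12pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\title{Arbitrage and Portfolio Selection in Insurance: Limits of the Fundamental Theorem under Delayed Settlement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Tr}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}\ }

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study discrete time portfolios of $N$ types of contracts, each settled within $T$ periods, when the underwriting horizon is not bounded in advance. For $T=1,$ an equivalent martingale measure is known to exist exactly when no sequence of portfolios is a free lunch with bounded risk. We prove that for $N=1,$ $T=2$ there is no such characterization, for any notion of free lunch that defines an analytic set of markets. For markets driven by a finite Markov chain with rational data, the existence of an arbitrage at some horizon is decidable if and only if $N(T-1)\leq 1.$ For these markets, the existence of an equivalent martingale measure is $\Sigma^1_1$-complete when $N=6,$ $T=3,$ and solvability at all horizons of the mean-variance problem with positive underwriting levels is undecidable when $N=3,$ $T=2.$
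\end{abstract}

\section{Introduction}
\label{Intro}

An insurer keeps its contracts until they are settled, and has to choose new business before the results of the old business are known. Taflin \cite{T1} built a portfolio theory on this feature. At time $k$ the company writes amounts $\eta(k)\in\mathbb{R}^N$ of $N$ types of contracts, on the basis of the information $\F_k.$ The vector $u(k)$ of their final unit results is known at time $k+T.$ If underwriting stops at time $\bar T,$ the final result is
\[
U(\eta)=\sum_{0\leq k\leq \bar T}\eta(k)\cdot u(k).
\]
Apart from constraints on annual returns, which we omit throughout, the problem of \cite{T1} is, for given $\sigma>0,$
\begin{equation}
\text{maximize } E(U(\eta))\quad\text{subject to}\quad \mathrm{Var}(U(\eta))\leq\sigma^2,\quad \eta\geq0.
\label{MV}
\end{equation}
It is treated there under three hypotheses:
\begin{itemize}
\item $H_1$) $u(k)$ is independent of $\F_k;$
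\item $H_2$) the covariance matrix of $u(k)$ is invertible;
\item $H_3$) $u_i(k)$ and $u_j(l)$ are independent when $k\neq l.$
\end{itemize}
In \cite{T1} and \cite{T2} they are presented as simplifications, which rule out cyclic markets and which could be much weakened. Without them, contracts of different years can hedge each other. The first question is then whether such hedges produce a profit without risk or, dually, whether all the contracts are fairly priced under an equivalent probability, called an equivalent martingale measure. We study this question for a going concern, that is, when $\bar T$ is finite but arbitrary.

For $T=1$ the answer is classical. Absence of arbitrage can be tested one period at a time \cite{DMW}. An equivalent martingale measure exists on the infinite horizon if and only if there is no free lunch with bounded risk \cite{S}. This theorem of Schachermayer, like that of Delbaen and Schachermayer \cite{DS}, replaces the weak* closure in the criterion of Kreps \cite{Kr} by limits of \emph{sequences} of portfolios.

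The case $T\geq2$ is the same as trading with delayed information. Kabanov and Stricker \cite{KS} proved the fundamental theorem in this setting for a fixed finite horizon (see also \cite{B}). For infinitely many dates, Cuchiero, Klein and Teichmann \cite{CKT} gave a criterion which asks for the existence of an auxiliary equivalent probability $P'$ such that there is no free lunch in $L^p(P').$ It is natural to hope for a criterion in terms of sequences of portfolios alone, at least for one asset and one period of delay.

We prove (Theorem \ref{ThA}) that there is none. For $N=1$ and $T=2,$ Schachermayer's theorem fails, and it cannot be repaired by any other Borel condition on sequences of portfolios. For $N=2$ the same is true among markets satisfying ($H_1$), ($H_2$) and ($H_3$). The theorem does hold (Proposition \ref{PropInd}) under the hypothesis
\begin{itemize}
\item $H$) $u(k)$ is independent of the $\sigma$-algebra generated by $\F_k$ and $u(0),\ldots,u(k-1).$
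\end{itemize}
The proof of Theorem 2.3 of \cite{T1} infers ($H$) from ($H_1$) and ($H_3$). Our results show that ($H$) is strictly stronger.

We then consider the simplest cyclic markets, those driven by a finite Markov chain. The existence of an arbitrage is decidable exactly when $N(T-1)\leq1$ (Theorem \ref{ThDich}). For $N=6$ and $T=3,$ the existence of an equivalent martingale measure is as complex as its definition permits (Theorem \ref{ThSigma}). Finally, with $N$ a sufficiently large constant, no algorithm recognizes the markets satisfying ($H_1$) and ($H_2$) for which (\ref{MV}) has a solution at every horizon (Corollary \ref{CorMV}). These are worst case statements, obtained from markets built for the purpose.

Several ideas are borrowed. That weak* sequential closures can require transfinite iteration goes back to Mazurkiewicz and Banach (see \cite{O}). Excluding all criteria at once by showing that a class is not Borel is the method of Kaufman and Solovay for sets of uniqueness (see \cite{KL}). Our conditional expectations of future prices play the role of shadow prices in martingale selection (cf. \cite{BS}). The coding of two counters by one integer is due to Minsky \cite{Mi}, and checking a simulated machine on random side branches is a usual device for stochastic games (cf. \cite{CFK}). Undecidability for price paths produced by arbitrary programs is discussed in \cite{Sv}. Our finite markets have bounded memory, and the unbounded memory is supplied by the open contracts.

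The results are stated in \S\ref{Main}. The markets are constructed in Appendices \ref{Trees} and \ref{Machines}, and all proofs are in Appendix \ref{Proofs}.

\section{The model and main results}
\label{Main}

Let $\Omega$ be the compact set of infinite paths in a finitely branching event tree. Let $\F_t$ be the finite $\sigma$-algebra generated by the first $t$ moves, and let $\F$ be generated by all the $\F_t.$ The probability $P$ charges every atom of every $\F_t.$ A \emph{market of type} $(N,T)$ is a sequence $u(k),$ $k\geq0,$ of $\F_{k+T}$-measurable random vectors in $\mathbb{R}^N.$ A \emph{portfolio} is a sequence of $\F_k$-measurable vectors $\eta(k),$ which vanish after some deterministic time $\bar T.$ It is \emph{positive} if all its components are $\geq0.$

Multiplication of $u(k)$ by a positive constant does not change the set of results. A market of type $(1,2)$ can therefore be seen as one stock with a bounded positive price, traded with information that is one period old.

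A portfolio is an \emph{arbitrage} if $U(\eta)\geq0$ and $U(\eta)\neq0.$ It is a \emph{sure profit} if $U(\eta)\geq1.$ A \emph{free lunch with bounded risk} is a sequence of portfolios such that $U(\eta^j)\geq-1$ and such that $f=\liminf_j U(\eta^j)$ satisfies $P(f\geq0)=1$ and $P(f>0)>0.$

A probability $Q$ on $\F$ is a \emph{martingale measure} if $E_Q(u(k)|\F_k)=0$ for all $k.$ It is a \emph{supermartingale measure} if all components of $E_Q(u(k)|\F_k)$ are $\leq0.$ No relation to $P$ is assumed unless stated. An \emph{EMM} is a martingale measure equivalent to $P$ on $\F.$ By Fatou's lemma, an EMM excludes free lunches with bounded risk. The converse holds when $T=1,$ by \cite{S}.

Let $\Omega_*$ be the space on which five independent fair coins are tossed in each period. Let $\mathcal{U}_N$ be the set of markets of type $(N,2)$ on $\Omega_*.$ It is a countable product of Euclidean spaces. We call \emph{free lunch notion} any analytic set $\mathcal{L}\subset\mathcal{U}_N$ which contains no market having an EMM. We recall that a set is analytic if it is the projection of a Borel subset of $\mathcal{U}_N\times\mathcal{Y},$ for some Polish space $\mathcal{Y}.$

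Every definition of the form ``there exist sequences of portfolios and of random variables with a given Borel property'' gives an analytic set. This covers free lunches with bounded or vanishing risk. It also covers those obtained by iterating bounded almost sure limits up to a fixed countable ordinal.

\begin{theorem}\label{ThA}
(i) For every free lunch notion $\mathcal{L}\subset\mathcal{U}_1,$ there is a market in $\mathcal{U}_1\setminus\mathcal{L}$ which has no arbitrage and no supermartingale measure $Q\ll P.$

(ii) For every free lunch notion $\mathcal{L}\subset\mathcal{U}_2,$ there is a market in $\mathcal{U}_2\setminus\mathcal{L}$ which satisfies ($H_1$), ($H_2$) and ($H_3$), and which has no arbitrage and no martingale measure $Q\ll P.$

In particular, the set of markets in $\mathcal{U}_1$ having an EMM is not Borel.
\end{theorem}

Thus neither the weak* closure of \cite{Kr} nor the auxiliary probability of \cite{CKT} can be replaced by such a sequential condition. For bounded risk, the counterexample is explicit.

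\begin{corollary}\label{CorA}
Let $\Tr$ consist of the empty word and the words $(n_1,\ldots,n_d)$ with $d\leq n_1.$ Then the markets (\ref{tree1}) and (\ref{tree2}) have no free lunch with bounded risk and no EMM.
\end{corollary}

\begin{proposition}\label{PropInd}
A market of any type $(N,T)$ satisfying ($H$) has an EMM if and only if it has no free lunch with bounded risk.
\end{proposition}

A \emph{finite market} is given by a Markov chain $(X_t)$ on a finite set $\mathcal{X},$ with a fixed initial state and rational transition probabilities, and by a function $g:\mathcal{X}^{T+1}\to\mathbb{Q}^N.$ The filtration is that of the chain, and
\[
u(k)=g(X_k,\ldots,X_{k+T}).
\]
These finitely many data are the input of the decision problems below. Two-counter machines are recalled in Appendix \ref{Machines}.

\begin{theorem}\label{ThGap}
From a deterministic two-counter machine one can compute a finite market of type $(2,2),$ and also one of type $(1,3),$ with the following properties. If the machine halts, there is a positive sure profit. If it does not halt, there is an EMM.
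\end{theorem}

\begin{theorem}\label{ThDich}
Fix $N,T\geq1$ and consider finite markets of type $(N,T).$

(i) If $N(T-1)\leq1,$ then the existence of an arbitrage and the existence of a sure profit are decidable, both for positive and for unrestricted portfolios.

(ii) If $N(T-1)\geq2,$ then these four questions are undecidable. So is every property which follows from the existence of an EMM and excludes positive sure profits. No computable function of the data bounds the first horizon at which an arbitrage appears.
\end{theorem}

A set of finite objects is $\Sigma^1_1$ if it is defined by one existential quantifier over integer sequences, followed by an arithmetical formula. It is $\Sigma^1_1$-complete if, in addition, every $\Sigma^1_1$ set reduces to it by a computable map. Its complement is then not $\Sigma^1_1,$ and it remains undecidable with an oracle for the halting problem. The next result is the analogue of Theorem \ref{ThA} for finite markets.

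\begin{theorem}\label{ThSigma}
The set of finite markets of type $(6,3)$ having an EMM is $\Sigma^1_1$-complete. Some finite market of this type has no free lunch with bounded risk and no EMM.
\end{theorem}

For the optimization problem of \S\ref{Intro} we obtain:

\begin{corollary}\label{CorMV}
Consider the question whether, in a given finite market, problem (\ref{MV}) has a solution for every $\bar T.$

(i) It is decidable if $N(T-1)\leq1.$ It is decidable for every type if the constraint $\eta\geq0$ is removed.

(ii) It is undecidable for type $(3,2).$ For some absolute constant $N_0,$ it is undecidable among the markets of type $(N_0,2)$ which satisfy ($H_1$) and ($H_2$).
\end{corollary}

We do not claim that the types in Theorem \ref{ThSigma} and Corollary \ref{CorMV}(ii) are minimal.

\appendix
\section{Appendix: The tree markets}
\label{Trees}

A \emph{tree} is a set $\Tr$ of finite words of non-negative integers, which contains the empty word and all initial segments of its elements. A \emph{branch} is an infinite sequence whose initial segments all belong to $\Tr.$ With the product topology, the trees form a compact metrizable space. The set of trees without a branch is not analytic (\cite{Ke}, Theorem 27.1).

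Denote the five coins of $\Omega_*$ at time $t\geq1$ by $\beta_t\in\{0,1\}$ and $\xi_t,\xi'_t,s_t,s'_t\in\{-1,1\}.$ The string $\beta_1\cdots\beta_t$ can be written uniquely as $0^{n_1}1\cdots0^{n_d}1\,0^m.$ Put $w_t=(n_1,\ldots,n_d)$ and $d_t=d.$ To a tree $\Tr$ we associate the market of type $(1,2)$
\begin{equation}
u(k)=Y_{k+1}-Y_{k+2},\qquad Y_1=\tfrac12,\qquad Y_{t+1}=2^{d_t}\xi_{t+1}\one_{\{w_t\in\Tr\}}\quad(t\geq1).
\label{tree1}
\end{equation}
The contract written at time $k$ takes over a liability at the price $Y_{k+1}$ and passes it on at the price $Y_{k+2}.$ The scale of the price doubles when a letter is completed. The liability expires when the word leaves the tree.

For $k\geq1,$ let $(\xi^a_{k+1},\xi^b_{k+1})$ be $(\xi_{k+1},\xi'_{k+1})$ if $w_k\in\Tr,$ and $(\xi'_{k+1},\xi_{k+1})$ otherwise. A market of type $(2,2)$ is defined by
\begin{equation}
\begin{split}
\tilde u(0)&=\bigl(\tfrac12-2^{\beta_1}\xi_2,\ \xi'_1\bigr),\\
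\tilde u(k)&=\bigl(s_k(\xi^a_{k+1}-2^{\beta_{k+1}}\xi_{k+2}),\ s'_k\xi^b_{k+1}\bigr),\quad k\geq1.
\end{split}
\label{tree2}
\end{equation}

\begin{proposition}\label{PropA1}
Let $b$ be an infinite sequence of zeros and ones, with $d\leq\infty$ ones, such that $w_t(b)\in\Tr$ for all $t.$ Then $u$ and $\tilde u$ have a common martingale measure $Q=Q^a+Q^s,$ where $P/2\leq Q^a\ll P$ and where $Q^s\geq0$ has total mass $2^{-d-1}.$ In particular, both markets have an EMM if $\Tr$ has a branch.
\end{proposition}

\begin{proposition}\label{PropA2}
If $u$ has a supermartingale measure $Q\ll P,$ or if $\tilde u$ has a martingale measure $Q\ll P,$ then $\Tr$ has a branch.
\end{proposition}

\begin{proposition}\label{PropA3}
The market $\tilde u$ satisfies ($H_1$) and ($H_2$), and the vectors $\tilde u(k),$ $k\geq0,$ are mutually independent.
\end{proposition}

\section{The machine markets}
\label{Machines}

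A \emph{two-counter machine} is a finite list of instructions acting on a register $M=2^i3^j.$ It starts at an instruction $\ell_0$ with $M=1.$ With $p\in K=\{2,3\},$ an instruction $\ell$ has one of the forms
\begin{itemize}
\item[(a)] multiply $M$ by $p$ and go to $\ell';$
\item[(b)] if $p$ does not divide $M,$ go to $\ell';$ otherwise divide by $p$ and go to $\ell'';$
\item[(c)] halt;
\item[(d)] go either to $\ell'$ or to $\ell''.$
\end{itemize}
The machine is deterministic if (d) does not occur. Halting of deterministic machines is undecidable \cite{Mi}. An infinite run is \emph{recurrent} if it visits $\ell_0$ infinitely often. Every $\Sigma^1_1$ set reduces computably to the set of machines having a recurrent run (\cite{AH}, up to an evident change of instruction set).

We associate a graph to the machine. Its vertices are the \emph{instructions} $\ell,$ the \emph{checks} $(\ell,J),$ the \emph{audits} $J$ and an \emph{end}, where $J$ is a non-empty subset of $K.$ Each edge carries a factor, which is $1$ unless indicated.
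\begin{itemize}
\item The check $(\ell,J)$ leads to the instruction $\ell$ and to the audit $J.$
\item An instruction of form (a) leads to $(\ell',K),$ with factor $p.$
\item One of form (b) leads to $(\ell',K\setminus\{p\})$ and, with factor $1/p,$ to $(\ell'',K).$
\item One of form (c) leads to $(\ell,K),$ with factor $1/5.$
\item One of form (d) leads to $(\ell',K)$ and to $(\ell'',K).$
\item The audit $J$ has a loop with factor $1/p$ for each $p\in J,$ and an edge to the end. The end has only a loop.
\end{itemize}
Let $Z_t$ be a path with $Z_0=(\ell_0,K).$ Let $M_t$ be the product of its first $t$ factors and $\rho$ the time at which it reaches the end. A visit to $(\ell,J)$ at time $t$ is \emph{correct} if $M_t$ is a product of non-negative powers of the primes in $J,$ that is, if the audit can bring $M_t$ back to $1.$ By inspection of the edges, the paths with infinitely many checks, all of them correct, are exactly the infinite runs of the machine.

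We now define the \emph{trial market}. Under $P,$ in each period $t\geq1$ an outgoing edge is chosen uniformly and two fair coins $\xi_t,\zeta_t\in\{0,16\}$ are tossed, all independently. The state is the last edge together with the coins. Let $\kappa_{t+1}$ be $380$ if the move from $Z_t$ to $Z_{t+1}$ goes from a check to an instruction, $-20$ if it goes from a check to an audit, and $0$ otherwise. Put
\[
(V_{t+1},W_{t+1})=
\begin{cases}
\bigl(M_t(\xi_{t+1}+\kappa_{t+1}),\ M_{t+1}^2\zeta_{t+1}\bigr), & t<\rho,\\
(M_\rho,\ M_\rho^2), & t\geq\rho,
\end{cases}
\]
\begin{equation}
u_1(t)=\frac{V_{t+1}-V_{t+2}}{M_t},\qquad u_2(t)=\frac{W_{t+2}-W_{t+1}}{M_t^2},\qquad \Delta=W_1-2V_1+1.
\label{trial}
\end{equation}
Since $M_t$ cancels, this is a finite market of type $(2,2).$ Rolling over the two contracts amounts to holding the claim $(M_\rho-1)^2,$ bought at the price $\Delta.$ The term $\kappa$ serves to control the probabilities at the checks.

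\begin{proposition}\label{PropB1}
Every supermartingale measure $Q$ of the trial market satisfies $E_Q(\Delta)\geq0.$ If $E_Q(\Delta)=0,$ then every visit to a check which has positive $Q$-probability is correct, and is followed by another check with positive conditional probability.
\end{proposition}

Let $\F'_t$ be generated by $\F_t,$ the edge number $t+1$ and $\xi_{t+1}.$ A law $R$ of the sequence of edges is \emph{regular} if $\rho<\infty$ a.s. and if, at every check, the conditional probability of going to the instruction is $1/20.$ Mixtures of regular laws are regular. An infinite run defines a regular law, its \emph{honest law}: at instructions it follows the run, and in an audit it reduces the register to $1$ and ends.

\begin{proposition}\label{PropB2}
Every regular law $R$ extends to a probability $\hat R$ on the trial market such that
\[
E_{\hat R}(u_1(t)|\F_t)=0,\qquad E_{\hat R}(u_2(t)|\F'_t)=0,\qquad E_{\hat R}(\Delta)=E_R((M_\rho-1)^2)<\infty.
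\]
Given the edges, the coins are independent under $\hat R.$ They take both values with positive probability, and they are fair after time $\rho.$
\end{proposition}

Two more constructions are needed for Theorem \ref{ThSigma}. We say that a finite market \emph{dies out} at $\rho'$ if $\rho'\geq1$ is the entrance time in a set of states which the chain cannot leave, if $P(\rho'<\infty)=1,$ and if each $u(t)$ is $\F_{\rho'}$-measurable and vanishes on $\{t\geq\rho'\}.$

\begin{proposition}\label{PropB3}
From a machine one can compute a finite market of type $(4,2)$ which dies out, and which has a martingale measure $R\ll P$ if and only if the machine has a recurrent run.
\end{proposition}

\begin{proposition}\label{PropB4}
From a finite market of type $(N,2)$ which dies out at a given $\rho',$ one can compute a finite market of type $(N+2,3)$ which has an EMM if and only if the first market has a martingale measure $R\ll P.$
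\end{proposition}

\section{Proofs}
\label{Proofs}

The proofs for \S\ref{Main} come first. They use the propositions of the appendices, whose proofs follow and do not depend on \S\ref{Main}.

We shall use the following remark several times. Suppose that a stopping time is a.s. finite under both $P$ and $Q,$ and that after it the transition probabilities of $Q$ are those of $P.$ Then $Q\ll P.$ If $Q$ also charges every finite path, then $Q$ is equivalent to $P.$ Indeed, on each of the countably many atoms at that time, the two measures are proportional.

\subsection{Proofs of results in \S\ref{Main}}

\pf{Theorem \ref{ThA}}
Each $u(k)$ and $\tilde u(k)$ depends on $\Tr$ through finitely many words. So the maps $\Tr\mapsto u$ and $\Tr\mapsto\tilde u$ are continuous, and the trees whose market lies in $\mathcal{L}$ form an analytic set. By Proposition \ref{PropA1}, none of these trees has a branch. Since the set of all trees without a branch is not analytic, there is a tree without a branch whose market is outside $\mathcal{L}.$

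Proposition \ref{PropA2} excludes the measures named in the theorem, and Proposition \ref{PropA3} gives the hypotheses in (ii). Proposition \ref{PropA1} with $b=(0,0,\ldots)$ gives a martingale measure $Q\geq P/2,$ which excludes arbitrage. Finally, if the markets with an EMM formed a Borel set, its complement would be a free lunch notion contradicting (i).

\pf{Corollary \ref{CorA}}
The tree has no branch, so there is no EMM. Suppose that $U(\eta^j)\geq-1$ and that $f=\liminf U(\eta^j)\geq0$ a.s. For any $d,$ let $b$ spell a word of length $d$ in $\Tr$ and continue with zeros. Let $Q$ be given by Proposition \ref{PropA1}. From $E_Q(U(\eta^j))=0$ we get $\int U(\eta^j)\,dQ^a\leq2^{-d-1}.$ Fatou's lemma gives
\[
\tfrac12E(f)\leq\int f\,dQ^a\leq2^{-d-1}.
\]
As $d$ is arbitrary, $f=0$ a.s.

\pf{Proposition \ref{PropInd}}
Suppose that there is no free lunch with bounded risk. Let $a_k$ be the supremum of $E(\sqrt z)$ over the strictly positive functions $z$ of $u(k)$ such that $E(z)=1$ and $E(zu(k))=0.$

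Fix $0\leq r<T.$ The contracts $u(r+jT),$ $j\geq0,$ with their own filtration, form a market with settlement time $1,$ whose portfolios are portfolios of the given market. By \cite{S} it has an EMM. Let $D_j$ be its density process. On each atom at time $j,$ the ratio $D_{j+1}/D_j$ is one of the functions $z$ for $k=r+jT,$ by independence. Hence
\[
0<E(\sqrt{D_\infty})\leq E(\sqrt{D_n})\leq\prod_{j<n}a_{r+jT}.
\]
So $\prod_k a_k>0,$ and we can choose such functions $z_k$ with $\prod_kE(\sqrt{z_k})>0.$ They are independent. By Kakutani's theorem, $D=\prod_kz_k$ converges in $L^1$ and is a.s. positive. Let $\mathcal{G}_k$ be the $\sigma$-algebra in ($H$). Then $E(D|\mathcal{G}_{k+1})=z_0\cdots z_k,$ so
\[
E(Du(k)|\mathcal{G}_k)=z_0\cdots z_{k-1}E(z_ku(k))=0.
\]
Thus $D\,dP$ is an EMM. The converse is Fatou's lemma.

\pf{Theorem \ref{ThGap}}
We let a waiting period precede the trial. Add vertices $o_0,o_1,o_2$ and edges $o_0\to o_1,$ $o_1\to o_2,$ $o_2\to o_1$ and $o_1\to(\ell_0,K).$ Start at $o_0,$ with edges and coins drawn as before. Let $\tau\in\{2,4,\ldots,\infty\}$ be the first arrival at $(\ell_0,K).$ From time $\tau$ on, the market is the trial market shifted by $\tau.$ Let $\Delta^\tau$ be the shifted variable $\Delta.$ Put $\chi_t=1$ if $Z_t=o_2$ and $\chi_t=-1$ otherwise, and
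\[
G_1=\tfrac1{100},\qquad G_{t+1}=2^t\zeta_{t+1}\quad(1\leq t<\tau),\qquad G_{\tau+1}=2^\tau\Delta^\tau.
\]
For $t<\tau$ the contracts are
\[
u_1(t)=\begin{cases}\chi_{t+2},&t\text{ even},\\-\chi_{t+1},&t\text{ odd},\end{cases}
\qquad\quad u_2(t)=2^{-t}(G_{t+2}-G_{t+1}).
\]
They are functions of three consecutive states, so the market is finite, of type $(2,2).$

\emph{Suppose that the machine halts.} The supermartingale measures of the trial market form a weakly compact set, on which $E_Q(\Delta)$ is continuous. If $E_Q(\Delta)$ vanished, Proposition \ref{PropB1} would give an infinite run. Hence $E_Q(\Delta)\geq\delta$ on this set, for some $\delta>0.$

Assume that the whole market has a supermartingale measure $Q.$ For even $t,$ the contracts $u_1(t)$ and $u_1(t+1)$ give $E_Q(\chi_{t+2}\one_{\{\tau>t\}})=0.$ So $Q(\tau=2j)=2^{-j}.$ Conditioning $Q$ on a non-null atom of $\F_{2j}$ in $\{\tau=2j\}$ gives a supermartingale measure of the trial market. Summing $2^tu_2(t)$ over $t<\tau\wedge2n,$ and using $G_{2n+1}\geq0$ on $\{\tau>2n\},$ we obtain
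\[
\tfrac1{100}\geq E_Q(G_{(\tau\wedge2n)+1})\geq\sum_{1\leq j\leq n}2^{-j}4^j\delta .
\]
This is false for large $n,$ so there is no supermartingale measure.

By compactness, there is then a $\bar T$ such that no probability satisfies the finitely many inequalities $E_Q(u_i(k)\one_A)\leq0,$ where $k\leq\bar T$ and $A$ is an atom of $\F_k.$ By the minimax theorem for matrices, some convex combination of the variables $u_i(k)\one_A$ is strictly positive everywhere. A multiple of it is the result of a positive sure profit.

\emph{Suppose that the machine does not halt.} Let $R_0$ be the honest law of its run. Let $R_1$ be the regular law which chooses edges uniformly except at checks. It charges every finite path. The path which goes to the audit at once, divides by $3$ and ends shows that
\[
m=E_{R_1}((M_\rho-1)^2)\geq\tfrac{19}{20}\cdot\tfrac19\cdot\tfrac49>\tfrac1{100}.
\]
Put $\lambda_j=4^{-j}/(100m)\in\,]0,1[$ and $R^{(j)}=(1-\lambda_j)R_0+\lambda_jR_1.$ Under $\hat R^{(j)},$ the mean of $\Delta$ is $4^{-j}/100.$

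Define $Q$ as follows. At $o_1$ both edges have probability $1/2.$ For $t<\tau,$ the coin $\xi_{t+1}$ is fair and $\zeta_{t+1}$ has mean $2^{-t}/100,$ independently of the edge and of each other. On $\{\tau=2j\}$ the trial follows $\hat R^{(j)}.$ This measure is equivalent to $P,$ by the remark above. On $\{t<\tau\}$ we have $E_Q(u_1(t)|\F_t)=0$ and
\[
E_Q(G_{t+1}|\F'_t)=\tfrac1{100}=E_Q(G_{t+2}|\F_{t+1}),
\]
whether $t+1<\tau$ or $t+1=\tau.$ Together with Proposition \ref{PropB2}, this gives, for all $t,$
\begin{equation}
E_Q(u_1(t)|\F_t)=0,\qquad E_Q(u_2(t)|\F'_t)=0.
\label{strong}
\end{equation}
So $Q$ is an EMM.

To obtain type $(1,3),$ split each period in two. The information is $\F_t$ at time $2t$ and $\F'_t$ at time $2t+1.$ Offer $u_1(t)$ at time $2t$ and $u_2(t)$ at time $2t+1.$ The first is $\F'_{t+1}$-measurable and the second is $\F_{t+2}$-measurable, so both settle within three of the new periods. A sure profit of the old market is one of the new market. By (\ref{strong}), $Q$ remains an EMM.

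\pf{Theorem \ref{ThDich}}
(i) At time $t,$ call $a=(X_{t-T+1},\ldots,X_t)$ the \emph{window}, and call
\[
v=(c,\eta(t-T+1),\ldots,\eta(t-1))\in\mathbb{R}^{1+N(T-1)}
\]
the \emph{position}, where $c$ is the initial cash plus the results already settled. For negative times we put $X_t=X_0$ and $\eta(t)=0.$ Let $a_0$ be the initial window. If the amounts $b$ are written and the next window is $a',$ the next position is $L_{aa'}(v,b),$ where $L_{aa'}$ is linear with rational coefficients. Here $b$ ranges over $\mathbb{R}^N$ or $\mathbb{R}^N_+.$

Let $C_a$ be the set of positions from which some continuation with a finite horizon ends with non-negative cash on all paths. Let $C^+_a$ be the set of those for which the cash can also be made strictly positive on some path. These sets are stable under addition and under multiplication by strictly positive numbers. By backward induction, they form the smallest family satisfying the following two rules.
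\begin{itemize}
\item[(1)] $(c,0)\in C_a$ for $c\geq0,$ and $(c,0)\in C^+_a$ for $c>0.$
\item[(2)] If some $b$ satisfies $L_{aa'}(v,b)\in C_{a'}$ for all successors $a',$ then $v\in C_a.$ If the same $b$ also satisfies $L_{aa'}(v,b)\in C^+_{a'}$ for some successor, then $v\in C^+_a.$
\end{itemize}
There is an arbitrage if and only if $0\in C^+_{a_0},$ and a sure profit if and only if $(-1,0)\in C_{a_0}.$

In dimension at most two, a set with the above stability is a point, ray, line, sector, half-plane or the whole space, possibly with boundary rays or the origin removed. It is therefore a union of some of the nine cells defined by the signs of two linear forms. So the answer is negative if and only if \emph{some} family of such unions satisfies (1) and (2) and omits the point in question. This is a first order sentence about real numbers, with the coefficients of the forms as variables. Its truth is decidable by Tarski's theorem \cite{Ta}.

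(ii) Here either $T\geq3,$ or $N\geq2$ and $T\geq2.$ After adding null contracts, one of the markets of Theorem \ref{ThGap} is of type $(N,T).$ A property as in the statement holds for this market exactly when the machine does not halt. The absence of each of the four kinds of profit is such a property. For a fixed horizon, the existence of an arbitrage is a linear program. A computable bound on the first horizon would therefore decide halting.

\pf{Theorem \ref{ThSigma}}
A probability is specified by its values on the finite paths. The martingale conditions are arithmetical in these values. So is equivalence to $P,$ in its $\epsilon$--$\delta$ form on the algebra $\bigcup_t\F_t.$ Hence the set is $\Sigma^1_1.$ It is complete by \cite{AH} and Propositions \ref{PropB3} and \ref{PropB4}.

The set of finite markets having a free lunch with bounded risk is also $\Sigma^1_1.$ Indeed, $P(f\geq0)$ and $P(f>0)$ are iterated limits of probabilities of events involving finitely many of the portfolios. This set thus cannot be the complement of a $\Sigma^1_1$-complete set. Since the two sets are disjoint, some market belongs to neither.

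\pf{Corollary \ref{CorMV}}
For fixed $\bar T,$ the attainable results form a closed polyhedral cone in a finite dimensional space. If it contains the constant $1,$ the supremum in (\ref{MV}) is infinite. If it does not, the means of the feasible results are bounded above, since otherwise some sequence $U_n/E(U_n)$ would converge to $1.$ The feasible results with non-negative mean then form a non-empty compact set, and a solution exists. So the question is whether $U(\eta)=1$ for some admissible $\eta.$

(i) In the proof of Theorem \ref{ThDich}(i), require the final cash to be $0,$ replace rule (1) by $0\in C_a,$ and discard $C_a^+.$ The same argument decides whether $(-1,0)\in C_{a_0}.$ Without the sign constraint, the successive applications of rule (2) give increasing rational subspaces, in any dimension. They can be computed until they stabilize.

(ii) Take the market of type $(2,2)$ of Theorem \ref{ThGap}. When $Z_t$ is the end, replace its null contracts by $(\xi_{t+1}-8,\zeta_{t+1}-8).$ Add fair signs $\gamma_t$ and the parity of $t$ to the state. Put $u_3(t)=\gamma_{t+2}-1$ for even $t$ and $u_3(t)=-\gamma_{t+1}$ for odd $t.$

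If the machine halts, take a positive sure profit $\eta$ which writes nothing at the end. At an even time $t$ at which $U(\eta)$ is known, and again at $t+1,$ write $U(\eta)-1$ units of the third contract. The total result is $1.$ If the machine does not halt, the measure $Q$ of that theorem, with fair $\gamma_t,$ is a supermartingale measure. The result $1$ is then not attainable. This proves the statement for type $(3,2).$

In this market, the conditional law of $u(t)$ given $\F_t$ has an invertible covariance matrix. In fact, $u_1(t)$ is not conditionally constant, $u_2(t)$ depends on a future coin $\zeta$ which is absent from $u_1(t),$ and only $u_3(t)$ depends on $\gamma.$ Let $\mu_1,\ldots,\mu_r$ be the conditional laws which occur. Their values and probabilities lie in finite sets independent of the machine, so $r$ is bounded by an absolute constant.

At time $t+1,$ draw an independent sample from each $\mu_i.$ At time $t,$ offer $r$ blocks of three contracts. Block $i$ pays $u(t)$ if the current conditional law is $\mu_i,$ and pays the sample from $\mu_i$ otherwise. The new conditional law is always $\mu_1\otimes\cdots\otimes\mu_r,$ so ($H_1$) and ($H_2$) hold. All old results remain attainable. If the machine does not halt, the conditional laws under $Q$ provide, on the support of each $\mu_i,$ a law with mean $\leq0.$ Drawing the samples from these laws extends $Q$ to a supermartingale measure. Finally, contracts paying independent fair signs bring the number of types to a fixed $N_0.$

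\subsection{Proofs of results in Appendix \ref{Trees}}

\pf{Proposition \ref{PropA1}}
For $1\leq n\leq\infty,$ let $R_n$ be the law under which $(\beta_t,\xi_t)=(b_t,1)$ for $t\leq n,$ all other coins being fair and independent. For finite $n$ we have $R_n\ll P.$ Define weights $p_n,$ $1\leq n\leq\infty,$ by
\[
\sum_{t<n\leq\infty}p_n=2^{-(b_1+\cdots+b_t)},\quad t\geq0.
\]
Then $p_\infty=2^{-d}.$ The probability $Q=\frac12(P+\sum_np_nR_n)$ has the stated decomposition, with $Q^s=\frac12p_\infty R_\infty.$

Let $A\in\F_t.$ The variable $2^{d_t}\xi_{t+1}\one_A$ has mean $0$ under $P$ and under $R_n$ for $n\leq t.$ Under $R_n$ for $n>t$ its mean is $2^{b_1+\cdots+b_t}R_\infty(A).$ Hence
\begin{equation}
E_Q(2^{d_t}\xi_{t+1}\one_A)=\tfrac12R_\infty(A),\qquad E_Q(\xi'_{t+1}\one_A)=0.
\label{key}
\end{equation}
Since $w_t\in\Tr$ a.s. under $R_\infty,$ it follows that $E_Q(Y_{t+1}\one_A)=\frac12R_\infty(A).$ This also holds for $t=0.$ Taking $A\in\F_k$ and $t=k,k+1,$ we get $E_Q(u(k)\one_A)=0.$

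Next, (\ref{key}) gives $E_Q(\tilde u(0))=0.$ Let $k\geq1$ and let $A$ be an atom of $\F_k,$ so that $s_k,s'_k$ and $d_k$ are constant on $A.$ If $w_k\in\Tr$ on $A,$ then
\[
2^{d_k}s_k\tilde u_1(k)=2^{d_k}\xi_{k+1}-2^{d_{k+1}}\xi_{k+2},\qquad s'_k\tilde u_2(k)=\xi'_{k+1}
\]
on $A,$ and both have integral $0$ over $A,$ by (\ref{key}). If $w_k\notin\Tr$ on $A,$ then $R_\infty(A)=0,$ and each term of $\tilde u(k)$ has integral $0$ over $A.$ For the last statement, let $b$ spell a branch, so that $d=\infty.$

\pf{Proposition \ref{PropA2}}
Let $\pi_t=E_Q(Y_{t+1}|\F_t).$ Then $\pi_0=1/2$ and $|\pi_t|\leq2^{d_t}\one_{\{w_t\in\Tr\}}.$ In the first case $\pi$ is a $Q$-submartingale, by (\ref{tree1}). In the second case, $\tilde u_2$ gives $E_Q(\xi_{t+1}|\F_t)=0$ on $\{w_t\notin\Tr\}.$ So $\pi_t=2^{d_t}E_Q(\xi_{t+1}|\F_t)$ for $t\geq1.$ The contract $\tilde u_1$ then gives $\pi_t=E_Q(\pi_{t+1}|\F_t)$ on $\{w_t\in\Tr\},$ and both sides vanish elsewhere. Thus $\pi$ is a submartingale in both cases.

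Call an atom $A$ of $\F_t$ \emph{good} if $Q(A)>0$ and $\pi_t>0$ on $A.$ The word of a good atom belongs to $\Tr,$ and $\Omega_*$ is good at time $0.$ Let $A$ be good at time $t,$ and let $\theta$ be the first time after $t$ with $\beta_\theta=1.$ It is finite $Q$-a.s., because $Q\ll P.$ On $A,$ the process $\pi$ is bounded by $2^{d_t+1}$ up to time $\theta.$ Optional stopping gives
\[
E_Q(\pi_\theta\one_A)\geq E_Q(\pi_t\one_A)>0.
\]
So $A$ contains a good atom whose word extends that of $A$ by one letter. Repeating the argument produces a branch.

\pf{Proposition \ref{PropA3}}
For $k=0,$ ($H_1$) and ($H_2$) are clear. Let $k\geq1.$ Given $\F_k,$ the four coins $\xi^a_{k+1},\xi^b_{k+1},\beta_{k+1},\xi_{k+2}$ are fair and independent. So the two components of $\tilde u(k)$ are conditionally independent, with fixed symmetric non-degenerate laws. This gives ($H_1$) and ($H_2$).

Put $e_k=\xi^a_{k+1}\xi_{k+2},$ $\bar s_k=s_k\xi^a_{k+1}$ and $\bar s'_k=s'_k\xi^b_{k+1}.$ Then
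\[
\tilde u(k)=\bigl(\bar s_k(1-2^{\beta_{k+1}}e_k),\ \bar s'_k\bigr).
\]
Given all the $\beta_t$ and $\xi'_t,$ the signs $\xi_2,e_1,e_2,\ldots$ are fair and independent, because each has a new coin as a factor. Given all the $\beta_t,\xi_t,\xi'_t,$ the signs $\bar s_k,\bar s'_k$ are fair and independent. The vectors $\tilde u(k),$ $k\geq0,$ are therefore functions of disjoint groups of independent variables.

\subsection{Proofs of results in Appendix \ref{Machines}}

\pf{Proposition \ref{PropB1}}
By (\ref{trial}), $v_t=E_Q(V_{t+1}|\F_t)$ is a submartingale and $E_Q(W_t)$ is non-increasing. Suppose that $Z_t$ is a check, and let $q_t$ be the conditional probability of going to the instruction. Then
\begin{equation}
v_t/M_t=E_Q(\xi_{t+1}|\F_t)+400q_t-20.
\label{q}
\end{equation}
Since $M_{t+1}=M_t$ and $Z_{t+1}$ is not a check, we have $V_{t+2}\leq16M_t.$ So $v_t\leq16M_t,$ and (\ref{q}) gives $q_t\leq0.09.$

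The number $\nu$ of visits to instructions thus satisfies $Q(\nu\geq n)\leq0.09^n.$ Consequently $\sup_tM_t\leq3^\nu$ is square integrable. Almost every path either reaches the end or stays in an audit forever, and in the second case $M_t\to0.$ In both cases $M_t$ has a limit $M_\infty,$ and $V_t\to M_\infty,$ $W_t\to M_\infty^2.$ By dominated convergence, $v_t\leq E_Q(M_\infty|\F_t)$ and $E_Q(W_1)\geq E_Q(M_\infty^2).$ Therefore
\[
E_Q(\Delta)\geq E_Q((M_\infty-1)^2)+2(E_Q(M_\infty)-v_0),
\]
where both terms are non-negative.

Let $E_Q(\Delta)=0.$ Then $M_\infty=1$ a.s. and $v_0=1.$ Since $v_t\leq1$ and $E_Q(v_t)\geq v_0,$ we have $v_t=1$ a.s. for all $t.$ At a check of positive probability, (\ref{q}) now gives $q_t>0.01,$ so another check follows with positive probability. The audit has conditional probability at least $0.91$ and leads to $M_\infty=1.$ So the check is correct.

\pf{Proposition \ref{PropB2}}
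Let $\Z_t$ be generated by the first $t$ edges. From a check, the number $\nu$ of later visits to instructions is geometric, with $E_R(9^\nu|\Z_t)=19/11.$ It follows that, at every vertex,
\[
0<E_R(M_\rho^2|\Z_t)/M_t^2\leq9\cdot\tfrac{19}{11}<16,\qquad 0<E_R(M_\rho|\Z_t)/M_t<4.
\]
Given all the edges, let the coins be independent. For $t<\rho,$ give $\xi_{t+1}$ the mean $E_R(M_\rho|\Z_t)/M_t$ and give $\zeta_{t+1}$ the mean $E_R(M^2_\rho|\Z_{t+1})/M^2_{t+1}.$ These means lie in $]0,16[.$ Let the later coins be fair.

The law of the coins up to time $t$ depends only on $\Z_t.$ So conditioning the edges on $\F_t$ (resp. $\F'_t$) is the same as conditioning them on $\Z_t$ (resp. $\Z_{t+1}$). By regularity, $\kappa_{t+1}$ has conditional mean $0.$ Thus, for all $t,$
\[
E_{\hat R}(V_{t+1}|\F_t)=E_R(M_\rho|\Z_t),\qquad E_{\hat R}(W_{t+1}|\F'_t)=E_R(M^2_\rho|\Z_{t+1}).
\]
The three identities follow by the tower property.

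\pf{Proposition \ref{PropB3}}
We enlarge the trial market. After time $\rho$ a new fair coin is tossed in each period, and $\rho'>\rho$ is the time of the first head. There are also new fair signs $\gamma_t.$ Let $I_t=1$ if $Z_t$ is a check of the form $(\ell_0,J),$ and $I_t=0$ otherwise. Put $h_t=2^{-\max(t-\rho,0)}.$ Put $B_{t+1}=h_t\gamma_{t+1}$ for $t<\rho'$ and $B_{t+1}=h_{\rho'}$ for $t\geq\rho'.$ To the contracts (\ref{trial}) we add
\[
u_3(t)=\frac{(1-I_{t+1})B_{t+2}-I_{t+1}-(1-I_t)B_{t+1}}{h_t},\qquad u_4(t)=\Delta\,\one_{\{t=0\}}.
\]
With flags for $t=0$ and $t\geq\rho'$ in the state, this is a finite market of type $(4,2),$ which dies out at $\rho'.$

Let $R\ll P$ be a martingale measure. Its marginal on the trial market is a martingale measure with $E_R(\Delta)=0.$ By Proposition \ref{PropB1}, all checks of positive probability are correct. Let $A$ be an atom of $\F_t$ with $R(A)>0$ and $I_t=1.$ Suppose that $I_r=0$ a.s. on $A$ for all $r>t.$ Then, for $n>t,$
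\[
\sum_{t\leq r<n}h_ru_3(r)=B_{n+1}\quad\text{a.s. on }A,
\]
so $E_R(B_{n+1}\one_A)=0.$ But $|B_n|\leq1,$ and $B_n\to h_{\rho'}>0$ a.s. because $R\ll P.$ This contradiction shows that $A$ contains a non-null atom of a later time $r$ with $I_r=1.$ Since $I_0=1,$ iteration gives a recurrent run.

Conversely, let the edges follow the honest law of a recurrent run. Let $0=t_0<t_1<\cdots$ be the times at which the path of this run has $I_t=1.$ Let $p_i\in\,]0,1/20]$ be the conditional probability of following this path from $t_i$ to $t_{i+1}.$ If it is left between these two times, draw a finite $\rho'-\rho\geq1$ such that $h_{\rho'}$ has mean $p_i/(1-p_i).$ This is possible, since that number lies in $]0,1/2].$

Let $\Z_t$ now also contain the tosses which determine $\rho',$ up to time $t.$ Put $\Phi_t=-1$ if $I_r=1$ for some $r>t,$ and $\Phi_t=h_{\rho'}$ otherwise. Let $\phi_t$ be its conditional mean given $\Z_t.$ Then $|\phi_t|\leq h_t$ for $t<\rho',$ and $I_t\phi_t=0$ by the choice of $\rho'.$ Draw $\xi$ and $\zeta$ as in Proposition \ref{PropB2}. Independently, give $\gamma_{t+1}$ the mean $\phi_t/h_t$ for $t<\rho'.$ After $\rho',$ let all coins be fair.

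This defines $R\ll P.$ As in the preceding proof, $u_1,u_2$ and $u_4$ have conditional mean $0,$ and $E_R(B_{t+1}|\F_t)=\phi_t.$ Since $\Phi_t=(1-I_{t+1})\Phi_{t+1}-I_{t+1},$ we get
\[
h_tE_R(u_3(t)|\F_t)=\phi_t-(1-I_t)\phi_t=0.
\]

\pf{Proposition \ref{PropB4}}
Add four independent fair signs $x_t,y_t,z_t,c_t$ in each period. Let $\rho''$ be the first $t>\rho'$ with $c_t=-1.$ For $t<\rho',$ with $r(t)=(t+2)\wedge\rho',$ offer the $N+2$ contracts
\begin{equation}
u_i(t)\,x_{r(t)+1}\quad(1\leq i\leq N),\qquad x_{t+2}-x_{t+1},\qquad(x_1-\tfrac12)\one_{\{t=0\}}.
\label{phase1}
\end{equation}
For $\rho'\leq t<\rho'',$ offer
\begin{equation}
(1+c_{t+1})x_{t+2}-x_{t+1},\quad 2(1+c_{t+1})y_{t+2}-y_{t+1},\quad x_{t+1}+y_{t+1}-z_{t+1}-1.
\label{phase2}
\end{equation}
All other contracts are null. This is a finite market of type $(N+2,3).$

Let $Q$ be an EMM for it. Put $D_t=E_Q(x_{t+1}|\F_t)$ and $\epsilon_t=E_Q(y_{t+1}|\F_t).$ Let $A$ be an atom of $\F_n$ in $\{\rho'=n\},$ and let $A_j=A\cap\{\rho''>n+j\}.$ The first two contracts in (\ref{phase2}) give, by induction,
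\[
E_Q(D_{n+j}\one_{A_j})=2^{-j}E_Q(D_n\one_A),\qquad E_Q(\epsilon_{n+j}\one_{A_j})=4^{-j}E_Q(\epsilon_n\one_A).
\]
The third gives $D_{n+j}+\epsilon_{n+j}\geq0$ on $A_j.$ So $D_n+2^{-j}\epsilon_n\geq0$ on $A$ for all $j,$ which proves that $D_{\rho'}\geq0.$

By (\ref{phase1}), $D_{t\wedge\rho'}$ is a bounded martingale starting at $1/2.$ Hence $dR=2D_{\rho'}\,dQ$ is a probability with $R\ll P.$ Let $A\in\F_t$ be contained in $\{t<\rho'\}.$ Then $u_i(t)\one_A$ is $\F_{r(t)}$-measurable, so
\[
E_R(u_i(t)\one_A)=2E_Q(u_i(t)D_{r(t)}\one_A)=2E_Q(u_i(t)x_{r(t)+1}\one_A)=0.
\]
The marginal of $R$ on the first market is therefore a martingale measure.

Conversely, let $R\ll P$ be a martingale measure of the first market. Extend it to $R'$ by setting $x_t=1$ for $t\leq\rho'+1,$ the other new signs being fair. The contracts (\ref{phase1}) have conditional mean $0$ under both $P$ and $R',$ except for $x_1-1/2,$ whose means are $-1/2$ and $1/2.$ So all of them have conditional mean $0$ under $Q_0=(P+R')/2.$ This property involves only the restriction of $Q_0$ to $\F_{\rho'}$ and the variable $D=E_{Q_0}(x_{\rho'+1}|\F_{\rho'}).$ On an atom $A$ at time $\rho'$ we have
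\[
D=\frac{R'(A)}{P(A)+R'(A)}\in[0,1[.
\]

Let $Q$ agree with $Q_0$ on $\F_{\rho'}.$ Afterwards, let the old chain move as under $P$ and let the $c_t$ be fair. For $\rho'\leq t<\rho'',$ put $\epsilon_t=2^{\rho'-t-1},$ and draw $x_{t+1},y_{t+1},z_{t+1}$ independently with means $D,$ $\epsilon_t$ and $D+\epsilon_t-1.$ These means lie in $]-1,1[.$ After $\rho'',$ let all signs be fair. Then $Q$ is equivalent to $P.$ The contracts (\ref{phase1}) keep conditional mean $0.$ Those in (\ref{phase2}) have conditional means $D-D,$ $2\epsilon_{t+1}-\epsilon_t$ and $D+\epsilon_t-(D+\epsilon_t-1)-1,$ all equal to $0.$ So $Q$ is an EMM.

\end{document}
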